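\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Leb}{\mathcal L}
\newcommand{\Pc}{\mathcal P_c(\R^d)}
\newcommand{\ZD}{\mathcal Z_D}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OT}{\operatorname{OT}_{\varepsilon}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Dimension Threshold for Long-Time Error Bounds\\ in the Sinkhorn Wasserstein Gradient Flow}
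\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng proved that the Wasserstein gradient flow $(q_t)$ of the Sinkhorn divergence has long-time squared error $O(\eps d)$ when the initial law $q_0$ and the target $p$ are compactly supported and $q_0$ has a density. Keeping compact support, we determine how far the density assumption can be relaxed in terms of Hausdorff dimension. For every target and every $\eps>0$, we find an initial law with $q_0(B(x,r))\le C_dr^{d-1}$ such that $W_2(q_t,p)\ge\sigma(p)-2\sqrt{\eps d}$ for all $t\ge0$. Here $\sigma(p)$ is the largest standard deviation of a $1$-Lipschitz function under $p$. Conversely, Feng's bounds hold with unchanged constants whenever $q_0$ vanishes on sets of dimension at most $d-1$. Many laws below this threshold still succeed: a Baire-generic smooth curve in $\R^d$, with its uniform parameter measure, gives $\limsup_{t\to\infty}W_2^2(q_t,p)<5.013\,\eps d$ for all compactly supported targets and all $\eps>0$ at once.
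\end{abstract}

\section{Introduction}

The Wasserstein gradient flow of the Sinkhorn divergence $S_\eps(\cdot,p)$ is used in generative modeling to move an initial law $q_0$ toward a target $p$~\cite{wflow}. For compactly supported $q_0$ and $p$ on $\R^d$, with $q_0$ absolutely continuous, Feng~\cite{feng} showed that
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^TW_2^2(q_t,p)\,dt\le\eps d,
\qquad
\limsup_{t\to\infty}W_2^2(q_t,p)<5.013\,\eps d.
\label{eq:feng}
\end{equation}
Some hypothesis on $q_0$ is needed, since a point mass remains a point mass. Absolute continuity is a strong one. It excludes, for instance, the output of every smooth generator whose latent dimension is less than $d$. It is also central to the proof in~\cite{feng}, which tracks differential entropy.

We ask how singular $q_0$ may be. In terms of dimension, the threshold is $d-1$ for \emph{every} compactly supported target that is not a point mass, once $\eps$ is small. For each $p$ and $\eps$ there is an initial law with $q_0(B(x,r))\le C_dr^{d-1}$ and
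\[
W_2(q_t,p)\ge\sigma(p)-2\sqrt{\eps d}\quad\text{for all }t\ge0,
\qquad
\sigma(p)^2:=\sup_{f\ 1\text{-Lipschitz}}\Var_p(f).
\]
Since $\sigma(p)^2$ is at least the top eigenvalue of the covariance of $p$, this lower bound does not vanish as $\eps\to0$. On the other hand, \eqref{eq:feng} holds for every compactly supported $q_0$ that gives no mass to sets of dimension at most $d-1$.

The proof of the upper bound locates the obstruction: the flow can only stall if $q_0$ concentrates near algebraic hypersurfaces. As a result, \eqref{eq:feng} also holds for products of Cantor measures of arbitrarily small dimension, and its second inequality holds for generic smooth curves.

\subsection{Related work}

Carlier, Chizat, and Laborde~\cite{ccl} constructed the flow on compact convex domains, and Han et al.~\cite{wflow} treated compactly supported data in $\R^d$. The closest work to ours is that of Feng~\cite{feng}. We use the moment and energy inequalities of that paper and its comparison of $S_\eps$ with $W_2$, and we replace its entropy argument.

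Hardion and Lacombe~\cite{hl} showed that a singular Gaussian initial law does not converge to a nonsingular Gaussian target. There the law stays on an affine subspace. Symmetry gives similar examples, such as a uniform law on a sphere with a radial target. For a general target no such invariant family is available, and our lower bound uses a fixed point argument instead. Hardion and Lacombe also suggest a link between convergence and Monge maps. Our dimension hypothesis is McCann's condition for the existence of monotone maps~\cite{mccann}, although our other examples show that \eqref{eq:feng} does not require it.

The quantity $\sigma(p)^2$ is the spread constant of Alon, Boppana, and Spencer~\cite{abs}. The lower bound uses the fact that a median level set is large, an elementary instance of the waist phenomenon~\cite{waist}. The upper bound adapts the reparametrization method of Yomdin~\cite{yomdin87} and Gromov~\cite{gromov} and Yomdin's treatment of near-critical values~\cite{yomdin83}. Burguet~\cite{burguet20} used reparametrization to bound Lyapunov exponents by entropy at Lebesgue-typical points of a smooth map. We use the same principle for a time-dependent field and singular measures. The outcome is analogous to saddle avoidance in finite-dimensional gradient descent~\cite{lee}. Conditions that limit the mass near hyperplanes appear in~\cite{klw}.

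\section{Notation}

Let $\Pc$ denote the compactly supported probability measures on $\R^d$, $\Leb^d$ Lebesgue measure, and $W_2$ the quadratic Wasserstein distance. The ball $B(x,r)$ is open, and $B_R$ is the closed ball of radius $R$ about the origin. We use $\norm\cdot$ for Euclidean and operator norms and $\norm\cdot_\infty$ for the maximum norm on $\R^d$.

Put $Q=(0,1)^d$. For a $C^k$ map $\psi$ on $Q$, set $[\psi]_k=\max_{1\le i\le k}\sup_Q\norm{D^i\psi}$.

Let $\ZD$ be the family of zero sets of nonzero real polynomials on $\R^d$ of degree at most $D$. For $\Gamma\in\ZD$, let $\Gamma^r$ be the set of points within distance $r$ of $\Gamma$. A semialgebraic set is a finite Boolean combination of sets defined by polynomial inequalities. Its \emph{complexity} is a bound on the number and the degrees of these polynomials.

\section{Problem setup and main results}

For $\eps>0$ and $\mu,\nu\in\Pc$, let $\pi^\eps_{\mu,\nu}$ be the coupling attaining
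\[
\OT(\mu,\nu)=\min_{\pi}\Bigl\{\frac12\int\norm{x-y}^2d\pi+\eps\KL(\pi\Vert\mu\otimes\nu)\Bigr\}.
\]
It is the unique coupling whose density with respect to $\mu\otimes\nu$ has the Gibbs form $a(x)b(y)e^{x\cdot y/\eps}$; see~\cite{nutz}. This form defines $\pi^\eps_{\mu,\nu}(dy\mid x)$ for every $x\in\R^d$, and we call its mean $T^\eps_{\mu,\nu}(x)$. The Sinkhorn divergence~\cite{feydy} is
\[
S_\eps(\mu,\nu)=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu)\ge0,
\]
and its gradient flow is
\begin{equation}
\partial_tq_t+\nabla\cdot(q_tV_t)=0,\qquad V_t=T^\eps_{q_t,p}-T^\eps_{q_t,q_t}.
\label{eq:flow}
\end{equation}
For all $q_0,p\in\Pc$, there is a unique global solution whose support is bounded on bounded time intervals~\cite[Theorem~4.2]{feng}. It equals $(X_t)_\#q_0$, where $\dot X_t=V_t(X_t)$ and $X_0=\mathrm{id}$ on $\R^d$.

\begin{theorem}[Dimension threshold]\label{thm:main}
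Let $d\ge1$, $\eps>0$, and $p\in\Pc$.
\begin{enumerate}
\item[(a)] There is a probability measure $q_0$ on $[0,1]^d$ such that
\begin{equation}
q_0(B(x,r))\le2d\,(2r)^{d-1}\qquad\text{for all }x\in\R^d,\ r>0,
\label{eq:frostman}
\end{equation}
and
\begin{equation}
W_2(q_t,p)\ge\sigma(p)-2\sqrt{\eps d}\qquad\text{for all }t\ge0.
\label{eq:lower}
\end{equation}
\item[(b)] If $q_0\in\Pc$ vanishes on every Borel set of Hausdorff dimension at most $d-1$, then both bounds in \eqref{eq:feng} hold.
\end{enumerate}
\end{theorem}

By \eqref{eq:frostman}, the law in (a) vanishes on every set of dimension less than $d-1$. It violates both bounds in \eqref{eq:feng} as soon as $\sigma(p)^2\ge18\,\eps d$.

Part (b) is a case of a more general criterion. Call $q_0\in\Pc$ \emph{algebraically diffuse} if for every $\eta>0$ there are a Borel set $A$ with $q_0(A)\ge1-\eta$ and an exponent $\gamma>0$ such that
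\begin{equation}
\sup_{\Gamma\in\ZD}q_0(A\cap\Gamma^r)=O(r^\gamma)\quad\text{as }r\to0,\qquad\text{for every }D.
\label{eq:diffuse}
\end{equation}
The implied constant may depend on $D$, but $\gamma$ may not.

\begin{theorem}[Initial laws below the threshold]\label{thm:below}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] If $q_0\in\Pc$ is algebraically diffuse, then both bounds in \eqref{eq:feng} hold for all $\eps>0$ and $p\in\Pc$. This applies to $q_0=\mu_1\otimes\dots\otimes\mu_d\in\Pc$ if, for some $C,s>0$, each factor satisfies $\mu_i(I)\le C|I|^s$ on all intervals $I$.
\item[(b)] For every $l\ge1$, there is a dense $G_\delta$ set of maps $G\in C^\infty([0,1]^l;\R^d)$ such that the flow from $q_0=G_\#(\Leb^l|_{[0,1]^l})$ satisfies
\[
\limsup_{t\to\infty}W_2^2(q_t,p)<5.013\,\eps d\qquad\text{for all }\eps>0\text{ and }p\in\Pc.
\]
\end{enumerate}
\end{theorem}

The uniformity of $\gamma$ in \eqref{eq:diffuse} cannot be dropped.

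\begin{proposition}[Stationary laws on transcendental hypersurfaces]\label{prop:trans}
Let $d\ge2$ and $\eps>0$. There are $q_0,p\in\Pc$ with $q_t=q_0$ for all $t$ and $W_2^2(q_0,p)\ge1/8$, such that for every $D$ there is $\gamma_D>0$ with $\sup_{\Gamma\in\ZD}q_0(\Gamma^r)=O(r^{\gamma_D})$.
\end{proposition}

\begin{remark}[Scope of the results]
The law in Theorem~\ref{thm:main}(a) depends on $p$ and $\eps$, and its construction is not explicit. Theorem~\ref{thm:below}(b) asserts only the second bound in \eqref{eq:feng}. We make no claim about exact convergence to $p$ or about the optimality of the constants in \eqref{eq:feng}.
\end{remark}

\section{Flow estimates and energy dissipation}

Let $(X,Y)\sim\pi^\eps_{q_t,p}$ and $(X,Z)\sim\pi^\eps_{q_t,q_t}$. With $m_p=\E Y$, write
\[
c(t)=\E\norm{X-Y}^2,\quad M(t)=\E\norm{X-m_p}^2,\quad M_p=\E\norm{Y-m_p}^2,\quad v(t)=\norm{V_t}_{L^2(q_t)}.
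\]
We use the following results of~\cite{feng}, namely Lemma~4.1, Lemma~4.3, Proposition~5.2, Lemma~6.1, and Theorem~6.4 there. They hold for all $q_0,p,\mu,\nu\in\Pc$, with no density assumption:
\begin{gather}
\eps DV_t(x)=\Cov(Y\mid X=x)-\Cov(Z\mid X=x),\label{eq:jac}\\
S_\eps(q_T,p)+\int_0^Tv(t)^2dt=S_\eps(q_0,p),\label{eq:energy}\\
\norm{T^\eps_{\mu,\mu}-\mathrm{id}}_{L^2(\mu)}^2\le\eps d/2,\label{eq:drift}\\
M'(t)\le M_p-M(t)-c(t)+\eps d\quad\text{for a.e. }t,\label{eq:moment}\\
2S_\eps(\mu,\nu)\ge(1-1/\theta)W_2^2(\mu,\nu)-\eps d\log(2\theta)\quad\text{for all }\theta>1.\label{eq:coercive}
\end{gather}

We say that the data $(\eps,p,q_0)$ have \emph{size $R$}, where $R\ge1$, if $R^{-1}\le\eps\le R$ and both laws are supported in $B_R$. Constants denoted by $K$ depend only on $d$, $R$, and their subscripts. Put $L=R^3$. For data of size $R$, \eqref{eq:jac}, \eqref{eq:energy}, and \eqref{eq:moment} give
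\begin{equation}
DV_t\preceq LI,\qquad\int_0^\infty v(t)^2dt\le2R^2,\qquad\sup_{t\ge0}\int\norm x^2dq_t\le K.
\label{eq:apriori}
\end{equation}

We also need the gluing argument from~\cite[Lemma~6.5]{feng}, applied to an arbitrary coupling $(X,Y)$ of $\mu$ and $\nu$. Draw $A$ from $\pi^\eps_{\mu,\mu}(\cdot\mid X)$, conditionally independently of $Y$. The mutual informations satisfy $I(A;Y)\le I(A;X)$. Testing $\OT(\mu,\nu)$ with $(A,Y)$ therefore gives
\[
\OT(\mu,\nu)\le\OT(\mu,\mu)+\tfrac12\E\norm{X-Y}^2+\E[(T^\eps_{\mu,\mu}(X)-X)\cdot(X-Y)].
\]
Adding the same inequality with $\mu$ and $\nu$ exchanged, we get
\begin{equation}
2S_\eps(\mu,\nu)\le\E\norm{X-Y}^2+\E[(T^\eps_{\mu,\mu}(X)-X)\cdot(X-Y)]+\E[(T^\eps_{\nu,\nu}(Y)-Y)\cdot(Y-X)].
\label{eq:glue}
\end{equation}

The first two lemmas serve the lower bound.

\begin{lemma}[The distance is almost monotone]\label{lem:monotone}
For $q_0,p\in\Pc$ and $0\le t\le T$,
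\[
W_2(q_t,p)\ge W_2(q_T,p)-2\sqrt{\eps d}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:glue} to a $W_2$-optimal coupling and use \eqref{eq:drift}. This gives $2S_\eps\le W_2^2+\sqrt{2\eps d}\,W_2$, and hence
\[
\sqrt{2S_\eps(q_t,p)}\le W_2(q_t,p)+\sqrt{\eps d/2}.
\]
We may assume that $u:=W_2(q_T,p)/\sqrt{\eps d}\ge2$. By \eqref{eq:coercive} with $\theta=u$,
\[
\frac{2S_\eps(q_T,p)}{\eps d}\ge u^2-u-\log(2u)\ge\Bigl(u-\frac54\Bigr)^2,
\]
because $\frac32u-\frac{25}{16}-\log(2u)$ is positive at $u=2$ and increasing for $u\ge2$. The claim follows from $S_\eps(q_t,p)\ge S_\eps(q_T,p)$ and $\frac54+\frac1{\sqrt2}<2$.
\end{proof}

\begin{lemma}[Continuous dependence]\label{lem:continuity}
Fix $\eps$, $p\in\Pc$, and $T$. For probability measures $q_0$ on $\overline Q$, the maps $q_0\mapsto q_T$ and $q_0\mapsto X_T|_{\overline Q}$ are continuous from $W_2$ to $W_2$ and to the uniform norm, respectively.
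\end{lemma}

\begin{proof}
By the support bound in~\cite[Theorem~4.2]{feng}, up to time $T$ the fields $V_t$ are bounded and Lipschitz, uniformly in $q_0$. In particular, all trajectories from $\overline Q$ stay in one ball $B\supseteq\supp p$. By~\cite[Theorem~1.1]{ccl}, the gradients of the Schr\"odinger potentials on $B$ are Lipschitz functions of the marginals, from $W_2$ to the uniform norm. Two flows therefore satisfy, for $a,a'\in\overline Q$ and a.e.\ $t\le T$,
\[
\frac d{dt}\norm{X_t(a)-X'_t(a')}\le C\norm{X_t(a)-X'_t(a')}+CW_2(q_t,q'_t).
\]
Taking the $L^2$ norm over an optimal coupling of $q_0,q_0'$ and applying Gronwall's inequality gives $W_2(q_t,q_t')\le e^{2Ct}W_2(q_0,q_0')$. A second application, with $a=a'$, gives the uniform estimate.
\end{proof}

The next two lemmas serve the upper bounds. The first isolates the part of Feng's argument that does not involve entropy.

\begin{lemma}[From volume growth to error]\label{lem:reduction}
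Let the data have size $R$, and let $T\ge1$ and $\eta>0$. If
\[
q_0\{a:\log\det DX_T(a)>\eta T\}\le3\eta,
\]
then
\begin{align}
\frac1T\int_0^TW_2^2(q_t,p)\,dt&\le\eps d+K(\eta+T^{-1/2}),\label{eq:red1}\\
2S_\eps(q_T,p)&\le(1+2^{-1/2})\,\eps d+K(\eta+T^{-1/2}).\label{eq:red2}
\end{align}
Moreover, the second bound in \eqref{eq:feng} holds whenever $\inf_T2S_\eps(q_T,p)\le(1+2^{-1/2})\,\eps d$.
\end{lemma}

\begin{proof}
By \eqref{eq:jac} and the law of total variance,
\[
\eps\int\nabla\cdot V_t\,dq_t=M_p-M(t)+\norm{T^\eps_{q_t,q_t}-m_p}^2_{L^2(q_t)}-\norm{T^\eps_{q_t,p}-m_p}^2_{L^2(q_t)}.
\]
The last two squared norms differ by at most $Kv(t)$. So \eqref{eq:moment} gives
\[
c(t)\le\eps d-M'(t)+\eps\int\nabla\cdot V_t\,dq_t+Kv(t).
\]
By Liouville's formula, the hypothesis, and $\log\det DX_T\le dLT$,
\[
\int_0^T\!\!\int\nabla\cdot V_t\,dq_t\,dt=\int\log\det DX_T\,dq_0\le(1+3dL)\eta T.
\]
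Together with \eqref{eq:apriori}, this yields $T^{-1}\int_0^Tc(t)\,dt\le\eps d+K(\eta+T^{-1/2})$, which implies \eqref{eq:red1}.

Next apply \eqref{eq:glue} to $\pi^\eps_{q_t,p}$. Here $\E[X-Y\mid X]=X-T^\eps_{q_t,q_t}(X)-V_t(X)$, so \eqref{eq:drift} gives
\[
2S_\eps(q_t,p)\le c(t)+\sqrt{\eps d/2}\,\bigl(v(t)+\sqrt{c(t)}\bigr).
\]
Averaging over $[0,T]$ and using \eqref{eq:energy} proves \eqref{eq:red2}. For the last assertion, \eqref{eq:energy} and \eqref{eq:coercive} with $\theta=5$ give
\[
\limsup_{t\to\infty}W_2^2(q_t,p)\le\tfrac54\bigl(1+2^{-1/2}+\log10\bigr)\eps d<5.013\,\eps d.\qedhere
\]
\end{proof}

The available support bound grows with time, so it does not control the higher derivatives of the flow uniformly. We use the second moment instead.

\begin{lemma}[Time-uniform smoothness]\label{lem:smooth}
Let the data have size $R$, and let $F=X_{s+m}\circ X_s^{-1}$ with $s,m\ge0$. For every $k\ge2$ there is $H=K_{k,m}$, independent of $s$, such that
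\[
\norm{DF(x)}\le e^{Lm},\qquad\norm{D^iF(x)}\le H(1+\norm x)^H\quad(2\le i\le k,\ x\in\R^d).
\]
\end{lemma}

\begin{proof}
By symmetry, $\pi^\eps_{q_t,q_t}=e^{-\norm{x-z}^2/2\eps}\alpha(dx)\alpha(dz)$ for a finite measure $\alpha$. Put
\[
g(x)=\int e^{-\norm{x-z}^2/2\eps}\alpha(dz),
\]
so that $g\alpha=q_t$. The Gaussian kernel is positive definite, and its Cauchy--Schwarz inequality gives $g(x)^2\le\int g\,d\alpha=1$. Hence $\alpha\ge q_t$. Jensen's inequality and \eqref{eq:apriori} then give $g(x)\ge e^{-K(1+\norm x^2)}$. It follows that
\[
\E\bigl[e^{h\cdot(Z-x)/\eps}\mid X=x\bigr]=e^{\norm h^2/2\eps}\,\frac{g(x+h)}{g(x)}\le e^{\norm h^2/2\eps+K(1+\norm x^2)}.
\]
By Chernoff's bound, $\E[\norm Z^i\mid X=x]\le K_i(1+\norm x)^i$. The tensor $\eps^iD^iV_t(x)$ is the difference of the conditional cumulants of order $i+1$ of $Y$ and $Z$. Since $\norm Y\le R$,
\[
\norm{D^iV_t(x)}\le K_i(1+\norm x)^{i+1}\qquad(i\ge0,\ t\ge0).
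\]
The case $i=0$ shows that $1+\norm x$ grows by a factor of at most $e^{Km}$ along a trajectory of duration $m$. The bound on $DF$ follows from $DV_t\preceq LI$. For $i\ge2$, the $i$th derivative $J_i$ of the flow from time $s$ starts at zero and solves $\dot J_i=DV_t\,J_i+P_i$. Here $P_i$ is a polynomial in $J_1,\dots,J_{i-1}$ and $D^2V_t,\dots,D^iV_t$. Induction on $i$, using $DV_t\preceq LI$ again, finishes the proof.
\end{proof}

\section{Additional auxiliary results}

\subsection{Reparametrization and near-critical values}

We use four facts from real algebraic geometry.
\begin{enumerate}
\item[(G1)] \emph{Tarski--Seidenberg}~\cite{bcr}. A set defined by a first-order formula in polynomial inequalities is semialgebraic, with complexity bounded independently of the coefficients. The boundary of a semialgebraic subset of $\R^d$ lies in some $\Gamma\in\ZD$, where $D$ depends only on the complexity.
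\item[(G2)] \emph{Tube volume}~\cite{wongkew}. If $\Gamma\in\ZD$ and $B$ is a ball of radius $\rho\ge r$, then $\Leb^d(\Gamma^r\cap B)\le C_{d,D}\,r\rho^{d-1}$.
\item[(G3)] \emph{Sign patterns}~\cite{warren}. A list of $N$ polynomials of bounded degree in a bounded number of variables has at most $CN^C$ sign patterns. By (G1), the sets $\Gamma^r$ with $\Gamma\in\ZD$ therefore cut out at most $CN^C$ subsets of any $N$ points, where $C=C(d,D)$.
\item[(G4)] \emph{The Yomdin--Gromov lemma}~\cite{gromov,pw,burguet08}. A semialgebraic set $A\subseteq[-2,2]^{2d}$ of dimension at most $d$ is the union of the images of at most $C$ maps $\phi\in C^k(Q;\R^{2d})$ with $[\phi]_k\le1$. The number $C$ depends only on $d$, $k$, and the complexity of $A$.
\end{enumerate}

The next two lemmas are forms of results of Yomdin~\cite{yomdin87,yomdin83}. We derive the versions that we need. Constants $C_k$ depend only on $d$ and $k$.

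\begin{lemma}\label{lem:reparam}
Let $g\in C^k(Q;\R^d)$ satisfy $\sup\norm{D^kg}\le b$, where $b\ge1$. Then $g^{-1}([-1,1]^d)$ is covered by the images of at most $C_kb^{d/k}$ maps $\vartheta\in C^k(Q;Q)$ such that $[g\circ\vartheta]_k\le1$, and $[\psi\circ\vartheta]_k\le1$ for every $\psi\in C^k(Q;\R^d)$ with $[\psi]_k\le1$.
\end{lemma}

\begin{proof}
Cover $Q$ by $C_kb^{d/k}$ open subcubes of side $b^{-1/k}/\sqrt d$, and rescale each to $Q$. On each, Taylor's formula gives $g=P+e$, where $P$ is a polynomial map of degree less than $k$, $\sup\norm e\le1$, and $[e]_k\le1$. Apply (G4) to
\[
\{(z,P(z)):z\in Q,\ \norm{P(z)}_\infty\le2\}.
\]
The first components $\vartheta$ of the resulting maps cover $g^{-1}([-1,1]^d)$ and satisfy $[\vartheta]_k\le1$ and $[P\circ\vartheta]_k\le1$. By the chain rule, $[g\circ\vartheta]_k$ and $[\psi\circ\vartheta]_k$ are at most $C_k$. Covering the domain of each $\vartheta$ by $C_k$ small subcubes and rescaling reduces both bounds to $1$.
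\end{proof}

\begin{lemma}\label{lem:critical}
For $k\ge2$ there is $D=D(d,k)$ with the following property. If $\psi\in C^k(Q;\R^d)$, $[\psi]_k\le1$, and $0<u<1$, then $\psi(\{|\det D\psi|\le u\})$ is covered by at most $C_ku^{-d/(k-1)}$ sets $\Gamma^{C_ku^{1/d}}$ with $\Gamma\in\ZD$.
\end{lemma}

\begin{proof}
Cover $Q$ by $C_ku^{-d/(k-1)}$ subcubes $Q'$ of side $u^{1/(k-1)}$. On each, the Taylor polynomial $P$ of degree $k-1$ satisfies $\norm{\psi-P}+\norm{D\psi-DP}\le C_ku$. So if $z\in Q'$ and $|\det D\psi(z)|\le u$, then $\psi(z)$ lies within $C_ku$ of
\[
A=P\bigl(\{z\in Q':|\det DP(z)|\le C_ku\}\bigr).
\]
The area formula gives $\Leb^d(A)\le C_ku$. Hence every point of $A$ is within $C_ku^{1/d}$ of $\partial A$. By (G1), $\partial A$ lies in some $\Gamma\in\ZD$.
\end{proof}

\subsection{Algebraically diffuse laws}

\begin{lemma}\label{lem:examples}
The laws in Theorem~\ref{thm:main}(b) and the product laws in Theorem~\ref{thm:below}(a) are algebraically diffuse.
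\end{lemma}

\begin{proof}
Let $q_0$ be as in Theorem~\ref{thm:main}(b). The set where $\liminf_{r\to0}\log q_0(B(x,r))/\log r\le d-1$ has Hausdorff dimension at most $d-1$~\cite[Chapter~10]{falconer}, so it is $q_0$-null. Thus the increasing sets
\[
A_j=\{x\in\supp q_0:q_0(B(x,r))\le jr^{d-1+1/j}\text{ for all }r\le1\}
\]
satisfy $q_0(A_j)\to1$. For $\Gamma\in\ZD$, a maximal $r$-separated subset of $A_j\cap\Gamma^r$ has $O(r^{1-d})$ points by (G2). Therefore $q_0(A_j\cap\Gamma^r)=O(r^{1/j})$, uniformly in $\Gamma\in\ZD$.

For a product law, we claim that every semialgebraic set $A$ with $\Leb^d(A)\le u\le1$ satisfies $q_0(A)\le Cu^{s/2^d}$, where $C$ depends only on $q_0$ and the complexity of $A$. Each fiber of $A$ in the last coordinate is a union of boundedly many intervals, which settles the case $d=1$. For $d>1$, let $A'\subseteq\R^{d-1}$ be the set of points whose fiber contains an interval of length $\sqrt u$. It has bounded complexity by (G1), and $\Leb^{d-1}(A')\le\sqrt u$. By induction,
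\[
q_0(A)\le Cu^{s/2}+(\mu_1\otimes\dots\otimes\mu_{d-1})(A')\le Cu^{s/2^d}.
\]
Apply the claim to $A=\Gamma^r\cap B_R$, where $B_R\supseteq\supp q_0$, and use (G2).
\end{proof}

\section{Main proofs and lemmas}

\subsection{A trapped initial law for every target}

By Lemma~\ref{lem:monotone}, a flow that is far from $p$ at time $T$ was far from $p$ at all earlier times. We will choose $q_0$ so that $q_T$ lies on a level set of a $1$-Lipschitz function. This is a fixed point problem, because the flow map depends on $q_0$.

Let $d\ge2$, and let $\mathcal F$ be the set of probability measures on $\overline Q$ that satisfy \eqref{eq:frostman}. It is convex and weakly compact. A \emph{median} of $g\in C(\overline Q)$ is a number $\lambda$ such that $\{g<\lambda\}$ and $\{g>\lambda\}$ both have volume at most $1/2$.

\begin{lemma}\label{lem:median}
Every $g\in C(\overline Q)$ has a unique median $\lambda(g)$, and $|\lambda(g)-\lambda(g')|\le\sup|g-g'|$. The level set $\{g=\lambda(g)\}$ supports a measure in $\mathcal F$.
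\end{lemma}

\begin{proof}
If $\lambda<\lambda'$ were both medians, then $\{\lambda<g<\lambda'\}$ would be a null set. It is also relatively open, and nonempty because $\overline Q$ is connected, which is impossible. The Lipschitz bound holds because the median is monotone in $g$ and commutes with adding constants.

Let $\Sigma=\{g=\lambda(g)\}$, and let $\Sigma_i\subseteq[0,1]^{d-1}$ be its projection along the $i$th axis. Join two independent uniform points of $\overline Q$ by changing one coordinate at a time. This path can avoid $\Sigma$ only if both endpoints lie in $\{g<\lambda(g)\}$ or both lie in $\{g>\lambda(g)\}$. That event has probability at most $1/2$. The $i$th segment of the path meets $\Sigma$ with probability at most $\Leb^{d-1}(\Sigma_i)$. Hence $\Leb^{d-1}(\Sigma_i)\ge1/(2d)$ for some $i$.

Send each point of $\Sigma_i$ to the lowest point of $\Sigma$ above it. This map is Borel, and the image of the uniform law on $\Sigma_i$ satisfies \eqref{eq:frostman}.
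\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(a).}
If $d=1$, a point mass remains a point mass and has the required properties. Let $d\ge2$. By the Arzel\`a--Ascoli theorem, some $1$-Lipschitz $f:\R^d\to\R$ has $\Var_p(f)=\sigma(p)^2$.

Fix $T>0$. For $\mu\in\mathcal F$, let $X^\mu_T$ be the flow map generated by the initial law $\mu$, and put $g_\mu=f\circ X_T^\mu\in C(\overline Q)$. Define
\[
\Psi(\mu)=\Bigl\{\nu\in\mathcal F:\int|g_\mu-\lambda(g_\mu)|\,d\nu=0\Bigr\}.
\]
This set is convex, and it is nonempty by Lemma~\ref{lem:median}. By Lemmas~\ref{lem:continuity} and~\ref{lem:median}, the integral is jointly continuous in $(\mu,\nu)$, so $\Psi$ has a closed graph. The Kakutani--Fan--Glicksberg theorem~\cite{glicksberg} states that a correspondence with these properties, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point.

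Take $q_0\in\Psi(q_0)$. Then $f$ equals a constant $\lambda$ on the support of $q_T$. For every coupling $(X,Y)$ of $q_T$ and $p$,
\[
\E\norm{X-Y}^2\ge\E(\lambda-f(Y))^2\ge\sigma(p)^2.
\]
By Lemma~\ref{lem:monotone}, the inequality in \eqref{eq:lower} holds for all $t\le T$.

Thus the set of $q_0\in\mathcal F$ for which this inequality holds on $[0,T]$ is nonempty. It is compact by Lemma~\ref{lem:continuity}, and it decreases with $T$. The intersection over all $T$ is therefore nonempty.
\hfill$\square$

\subsection{Volume growth along slow trajectories}

The total dissipation is finite, so most trajectories move slowly. At a fixed resolution, they follow only subexponentially many routes. We show that the points that follow a given route while expanding volume exponentially must start near few algebraic hypersurfaces. No regularity of $q_0$ is assumed.

\begin{proposition}[Covering the expanding set]\label{prop:cover}
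Let $R\ge1$ and $\gamma,\eta\in(0,1)$. There are $D$ and $T_0$, depending only on $d,R,\gamma,\eta$, with the following property. For all data of size $R$ and all $T\ge T_0$, put $r=e^{-\eta T/(2d)}$. Then
\[
\{a\in B_R:\log\det DX_T(a)>\eta T\}
\]
is covered by a set of $q_0$-measure at most $\eta$ together with at most $r^{-\gamma}$ sets $\Gamma^r$, $\Gamma\in\ZD$.
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1. Discard fast and distant trajectories.}\\
Fix integers $k\ge2$ and $m\ge1$, to be chosen in Step~4. With $H$ from Lemma~\ref{lem:smooth}, choose $0<\delta\le1/(2\sqrt d)$ so small that
\begin{equation}
\delta H(2+\norm x)^H\le e^{\norm x^2}\qquad\text{for all }x\in\R^d.
\label{eq:delta}
\end{equation}
Assume $T\ge m$ and put $n=\lfloor T/m\rfloor$. Let $E$ be the set of $a\in B_R$ such that
\[
\int_0^T\norm{\dot X_t(a)}^2dt\le\Lambda,\qquad\sum_{j=0}^{n-1}\norm{X_{jm}(a)}^2\le\Lambda n.
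\]
By \eqref{eq:apriori} and Markov's inequality, $q_0(E)\ge1-\eta$ for some $\Lambda=\Lambda(d,R,\eta)$, which does not depend on $k$ or $m$.

\smallskip
\noindent\textbf{Step 2. Count the routes.}\\
To each $a\in E$ we assign a \emph{route} $x_0,\dots,x_n\in\delta\mathbb Z^d$. Let $x_0$ be a lattice point nearest to $a$. For $j\ge1$, keep $x_j=x_{j-1}$ if $\norm{X_{jm}(a)-x_{j-1}}_\infty\le\delta$. Otherwise reset $x_j$ to a lattice point nearest to $X_{jm}(a)$. Then
\begin{equation}
\norm{X_{jm}(a)-x_j}_\infty\le\delta\quad(0\le j\le n),\qquad\sum_{j=0}^{n-1}\norm{x_j}^2\le2(\Lambda+1)n.
\label{eq:route}
\end{equation}
Let $i<j$ be consecutive resets, counting $0$ as a reset, and put $\Delta=\norm{X_{jm}(a)-X_{im}(a)}_\infty$. We have $\Delta>\delta/2$, so $\norm{x_j-x_i}_\infty\le\Delta+\delta\le3\Delta$. The trajectory has length at most $\sqrt{\Lambda T}$ on $[0,T]$. Hence the route is determined by $x_0$ and at most $3d\sqrt{\Lambda T}/\delta$ unit lattice moves. Each move is specified by a time index and one of $2d$ directions. The number of routes is therefore $\exp(O(\sqrt T\log T))$, uniformly over data of size $R$.

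\smallskip
\noindent\textbf{Step 3. Parametrize the points that follow one route.}\\
Let $A\subseteq E$ be the set of points with a given route. For each $j\le n$, we cover $A$ by the images of $N_j$ maps $\psi\in C^k(Q;\R^d)$ with
\begin{equation}
[\psi]_k\le1,\qquad[X_{jm}\circ\psi]_k\le\delta.
\label{eq:charts}
\end{equation}
For $j=0$, it suffices to take $3^d$ translates of $z\mapsto\delta z$.

Suppose that $\psi$ satisfies \eqref{eq:charts} for some $j<n$ and that its image meets $A$. Then $X_{jm}(\psi(Q))$ lies within distance $2\sqrt d\,\delta\le1$ of $x_j$. Let $F=X_{(j+1)m}\circ X_{jm}^{-1}$ and
\[
g=\delta^{-1}\bigl(F\circ X_{jm}\circ\psi-x_{j+1}\bigr).
\]
The chain rule, Lemma~\ref{lem:smooth}, and \eqref{eq:delta} give
\[
\sup_Q\norm{D^kg}\le C_k\max_{1\le i\le k}\ \delta^{i-1}\!\!\sup_{\norm{x-x_j}\le1}\norm{D^iF(x)}\le C_ke^{Lm+\norm{x_j}^2}.
\]
By \eqref{eq:route}, $\psi^{-1}(A)\subseteq g^{-1}([-1,1]^d)$. Apply Lemma~\ref{lem:reparam} to $g$. The maps $\psi\circ\vartheta$ cover $A\cap\psi(Q)$ and satisfy \eqref{eq:charts} at index $j+1$. Thus
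\[
N_{j+1}\le C_k\exp\Bigl(\frac dk\bigl(Lm+\norm{x_j}^2\bigr)\Bigr)N_j,
\]
and \eqref{eq:route} gives
\[
\log N_n\le d\log3+\Bigl(\frac{dL}k+\frac{\log C_k+2d(\Lambda+1)}m\Bigr)T.
\]

\smallskip
\noindent\textbf{Step 4. Locate the expanding points and choose the parameters.}\\
Let $a\in A$ satisfy $\det DX_T(a)>e^{\eta T}$, and write $a=\psi(z)$ for one of the maps at index $n$. Since $T-nm\le m$, we have $\det DX_{nm}(a)\ge e^{\eta T-dLm}$. By \eqref{eq:charts}, $|\det D(X_{nm}\circ\psi)(z)|\le1$. Hence
\[
|\det D\psi(z)|\le u:=e^{dLm-\eta T}.
\]
For large $T$, we have $u<1$ and $C_ku^{1/d}\le r$. Apply Lemma~\ref{lem:critical} to every map of every route. This covers the expanding points of $E$ by $N$ sets $\Gamma^r$, with $\Gamma\in\mathcal Z_{D(d,k)}$ and
\[
\log N\le\Bigl(\frac{dL}k+\frac{d\eta}{k-1}+\frac{\log C_k+2d(\Lambda+1)}m\Bigr)T+O(\sqrt T\log T).
\]
Choose first $k$ and then $m$ so that the coefficient of $T$ is at most $\gamma\eta/(4d)$. For all large $T$, we obtain $N\le e^{\gamma\eta T/(2d)}=r^{-\gamma}$.
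\end{proof}

\noindent\textbf{Proof of Theorems~\ref{thm:below}(a) and~\ref{thm:main}(b).}
By Lemma~\ref{lem:examples}, it suffices to treat an algebraically diffuse $q_0$. Choose $R$ so that the data have size $R$. Given $\eta\in(0,1)$, take $A$ and $\gamma\le1$ as in \eqref{eq:diffuse}. Proposition~\ref{prop:cover}, with exponent $\gamma/2$, gives
\[
q_0\{\log\det DX_T>\eta T\}\le2\eta+r^{-\gamma/2}\,O(r^\gamma)\le3\eta
\]
for all large $T$. Apply Lemma~\ref{lem:reduction}, let $T\to\infty$, and then let $\eta\to0$.
\hfill$\square$

\subsection{Generic smooth curves and generators}

For $d\ge2$, a smooth curve is approximated too well by algebraic arcs to be algebraically diffuse. However, Proposition~\ref{prop:cover} involves only one scale $r$, and an energy bound obtained at one time persists afterwards. A small perturbation of the curve can provide that scale.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:below}(b).}
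Write $q^G=G_\#(\Leb^l|_{[0,1]^l})$. Let $\mathcal S_n$ be the set of smooth $G$ such that the flow from $q^G$ satisfies
\[
\inf_T2S_\eps(q_T,p)\le(1+2^{-1/2})\,\eps d+1/n
\]
whenever $1/n\le\eps\le n$ and $\supp p\subseteq B_n$. By Lemma~\ref{lem:reduction}, every $G\in\bigcap_n\mathcal S_n$ has the required property. By Baire's theorem, it suffices to show that each $\mathcal S_n$ has dense interior. So fix a smooth $G_0$ and an integer $\kappa\ge1$. We find interior points of $\mathcal S_n$ arbitrarily close to $G_0$ in $C^\kappa$.

\smallskip
\noindent\textbf{Step 1. Perturb at random.}\\
Choose $R\ge n$ with $\sup\norm{G_0}\le R-1$. Choose $\eta\in(0,1)$ with $K\eta\le1/(2n)$, where $K$ is the constant of Lemma~\ref{lem:reduction}. Put $\gamma=1/(4\kappa+8)$, and take $D$ and $T_0$ from Proposition~\ref{prop:cover}.

Let $\chi:\R\to[0,1]$ be smooth, supported in $(-1,2)$, and equal to $1$ on $[0,1]$. Let $\zeta_0,\dots,\zeta_{N-1}$ be independent and uniform on $B_1$, and set
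\[
G(w)=G_0(w)+N^{-\kappa-1}\sum_{j=0}^{N-1}\chi(Nw_1-j)\,\zeta_j,\qquad r=N^{-\kappa-2}.
\]
Every realization satisfies $\norm{G-G_0}_{C^\kappa}=O(1/N)$.

\smallskip
\noindent\textbf{Step 2. Bound the mass near hypersurfaces.}\\
For $w\in[0,1]^l$ and $0\le j<N$, put $\xi_j(w)=G((w_1+j)/N,w_2,\dots,w_l)$. Then
\[
q^G(\Gamma^{2r})=\int_{[0,1]^l}\frac1N\sum_j\mathbf 1\{\xi_j(w)\in\Gamma^{2r}\}\,dw.
\]
Fix $w$. Given $(\zeta_i)_{i\ne j}$, the point $\xi_j(w)$ is uniform on a ball of radius $N^{-\kappa-1}$. By (G2), it lies in $\Gamma^{2r}$ with probability $O(1/N)$, uniformly in $\Gamma\in\ZD$. It depends only on $\zeta_{j-1},\zeta_j,\zeta_{j+1}$, so the points with indices in one residue class modulo $3$ are independent. Apply symmetrization, (G3), and Hoeffding's maximal inequality to each class. This gives
\[
\E\sup_{\Gamma\in\ZD}\frac1N\sum_j\mathbf 1\{\xi_j(w)\in\Gamma^{2r}\}\le C_{d,D}\sqrt{\frac{\log N}N}.
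\]
Integrating in $w$, we find for every large $N$ a realization with $\sup_{\Gamma\in\ZD}q^G(\Gamma^{2r})\le N^{-1/3}$.

\smallskip
\noindent\textbf{Step 3. Apply the covering estimate.}\\
Let $G'$ be smooth with $\sup\norm{G'-G}<r$. For large $N$, the law $q^{G'}$ is supported in $B_R$ and satisfies $q^{G'}(\Gamma^r)\le N^{-1/3}$ for all $\Gamma\in\ZD$. Define $T$ by $r=e^{-\eta T/(2d)}$, so that $T\to\infty$ with $N$. Since $r^{-\gamma}=N^{1/4}$, Proposition~\ref{prop:cover} gives, for large $N$,
\[
q^{G'}\{\log\det DX_T>\eta T\}\le\eta+N^{-1/12}\le3\eta.
\]
This holds for every $(\eps,p)$ in the definition of $\mathcal S_n$. Once $KT^{-1/2}\le1/(2n)$, \eqref{eq:red2} shows that $G'\in\mathcal S_n$. Thus $G$ is an interior point of $\mathcal S_n$.
\hfill$\square$

\subsection{Stationary laws on transcendental hypersurfaces}

\noindent\textbf{Proof of Proposition~\ref{prop:trans}.}

\noindent\textbf{Step 1. A criterion for stationarity.}\\
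Let $\mu$ be a nonzero finite measure with compact support such that
\begin{equation}
\widehat\mu(x):=\int e^{x\cdot z/\eps}\mu(dz)=1\qquad\text{for all }x\in\supp\mu.
\label{eq:level}
\end{equation}
Put $q_0=\mu/\mu(\R^d)$ and draw $X\sim q_0$. Given $X=x$, draw $Z$ and $Z'$ independently from $e^{x\cdot z/\eps}\mu(dz)$. Let $Y$ equal $0$ or $Z+Z'$ according to an independent fair coin, and let $p$ be the law of $Y$.

The law of $(X,Z)$ is symmetric and has the Gibbs form, so it is $\pi^\eps_{q_0,q_0}$. The conditional law of $Y$ is $\frac12e^{x\cdot y/\eps}(\delta_0+\mu*\mu)(dy)$, so $(X,Y)\sim\pi^\eps_{q_0,p}$. Since $\E[Y\mid X]=\E[Z\mid X]$, the law $q_0$ is stationary. If $\supp\mu$ avoids $B(0,1/2)$, then $p(\{0\})\ge1/2$ gives $W_2^2(q_0,p)\ge1/8$.

\smallskip
\noindent\textbf{Step 2. An infinite-dimensional family of solutions.}\\
Let $\omega$ be the uniform law on the unit sphere $\mathbb S$. For $\rho,w\in C(\mathbb S)$, define
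\[
\Phi(\rho,w)(\theta)=\int e^{\rho(\theta)\rho(\theta')\,\theta\cdot\theta'/\eps}\,w(\theta')\,\omega(d\theta').
\]
There is a constant $w_0\in(0,1)$ with $\Phi(1,w_0)=1$. At this point,
\[
(\partial_\rho\Phi\,h)(\theta)=\frac{w_0}\eps\int(\theta\cdot\theta')\,e^{\theta\cdot\theta'/\eps}\bigl(h(\theta)+h(\theta')\bigr)\,\omega(d\theta').
\]
This operator is a positive multiple of the identity plus a compact operator with a positive semidefinite kernel, so it is invertible. The implicit function theorem gives a $C^1$ map $w\mapsto\rho_w$ on an open ball $U\ni w_0$, with $\Phi(\rho_w,w)=1$, $0<w<1$, and $\rho_w>1/2$.

The image $\mu$ of $w\omega$ under $\theta\mapsto\rho_w(\theta)\theta$ satisfies \eqref{eq:level}. The function $\widehat\mu$ is analytic and convex, and $\widehat\mu(0)<1$. Hence $\Sigma_w:=\supp\mu=\{\widehat\mu=1\}$ is a compact connected analytic hypersurface, transverse to the rays from the origin.

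The derivative $\dot w\mapsto\dot\rho$ of the map $w\mapsto\rho_w$ is injective at every point of $U$. Indeed, $\dot\rho=0$ implies $\Phi(\rho_w,\dot w)=0$. The kernel $e^{x\cdot z/\eps}$ is strictly positive definite on compactly supported signed measures, so $\dot w=0$.

\smallskip
\noindent\textbf{Step 3. Some member is not algebraic.}\\
Let $U_D$ be the set of $w\in U$ such that $\Sigma_w$ lies in a member of $\ZD$. It is relatively closed, and $U_0$ is empty. Suppose that some $U_D$ has nonempty interior, and take the least such $D$. Choose an interior point $w$ of $U_D$ outside $U_{D-1}$.

The polynomials vanishing on the connected analytic hypersurface $\Sigma_w$ form a prime ideal of height one. It is therefore generated by one polynomial $P$, of degree $D$. The analytic function $b(\theta)=\theta\cdot\nabla P(\rho_w(\theta)\theta)$ is not identically zero. Otherwise transversality would force $\nabla P=0$ on $\Sigma_w$, contradicting $w\notin U_{D-1}$.

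Given $\dot w$ and small $s$, choose a polynomial $P_s$ of degree at most $D$, with unit coefficient norm, that vanishes on $\Sigma_{w+s\dot w}$. Along a sequence $s\to0$, we have $P_s\to\beta P$ with $\beta\ne0$, and hence
\[
s^{-1}P_s(\rho_w(\theta)\theta)\longrightarrow-\beta\,b(\theta)\dot\rho(\theta)\quad\text{uniformly in }\theta.
\]
Thus $b\dot\rho$ lies in the finite-dimensional space of functions $\theta\mapsto\widetilde P(\rho_w(\theta)\theta)$ with $\deg\widetilde P\le D$. But $\dot w\mapsto b\dot\rho$ is injective on the infinite-dimensional space $C(\mathbb S)$, a contradiction. By Baire's theorem, some $w\in U$ lies in no $U_D$. We use the corresponding $\mu$ in Step~1.

\smallskip
\noindent\textbf{Step 4. Bound the mass near hypersurfaces.}\\
Every nonzero polynomial restricts to a nonzero analytic function on $\Sigma_w$, so it vanishes there to finite order at each point. Consider the compact set of pairs $(P,x)$, where $x\in\Sigma_w$ and $P$ has degree at most $D$ and unit coefficient norm. It has a finite open cover such that, on each piece, some directional derivative of $P|_{\Sigma_w}$ in a local chart is bounded away from zero. Let $n_D\ge1$ bound the orders of these derivatives.

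If $|f^{(n)}|\ge c>0$ on an interval and $n\ge1$, then $\{|f|\le u\}$ has length at most $C_n(u/c)^{1/n}$. The law $q_0$ has a bounded density on $\Sigma_w$. By Fubini's theorem, $q_0\{|P|\le u\}=O(u^{1/n_D})$, uniformly in $P$. Finally, if $\Gamma$ is the zero set of $P$ and $r\le1$, then $|P|\le C_Dr$ on $\Sigma_w\cap\Gamma^r$. We may therefore take $\gamma_D=1/n_D$.
\hfill$\square$

\section{Conclusion}

For compactly supported data, the density assumption in Feng's long-time bounds can be replaced by the requirement that $q_0$ vanish on sets of dimension at most $d-1$, with no loss in the constants. The dimension cannot be lowered for any target with $\sigma(p)^2\ge18\,\eps d$. Low dimension does not by itself cause failure, since Cantor products satisfy both bounds and generic smooth curves satisfy the pointwise one.

Two questions remain open. We do not know whether \eqref{eq:feng} holds for every $q_0\in\Pc$ that merely vanishes on Lipschitz hypersurfaces. We also do not know whether generic smooth curves satisfy the time-averaged bound with constant $1$.

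\end{document}
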